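# Accelerated Level Algorithm Based on Matrix Smoothing for Distributed Nonsmooth Optimization: Reaching the Noise Level σ in Õ(σ^{-2/3}) Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents on a connected undirected network of diameter $D$ minimize a sum $F$ of private Lipschitz convex functions on $\mathbb R^n$ over a public convex set of radius at most $R$. We replace the scalar parameter of smoothing methods by a covariance matrix that diminishes in one direction at a time. For every $\sigma\in(0,R]$, the resulting algorithm finds a point of value at most $\min_u\mathbb E F(u+\sigma g)+\delta$, where $g$ is standard Gaussian. It takes $\tilde O(D(R/\sigma)^{2/3})$ rounds with $O(n)$ numbers per message, and $n$, $1/\delta$, and the Lipschitz constants enter the round count only through logarithms. Local computation is not counted. When the subgradient sets have bounded total Gaussian width, as for averages and maxima of hinge or absolute-value terms, the error after $kD$ rounds is $\tilde O(k^{-3/2})$ instead of $O(1/k)$. It is $\tilde O(k^{-2})$ if the public set also has bounded width. Private convex constraints are satisfied exactly under a Gaussian margin condition. In dimension at least of order $k^3$ times a logarithm, both rates are optimal for their classes, up to logarithms, among all randomized protocols with messages of polynomially many bits.**

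***Index Terms*—Communication complexity, convergence rate, Gaussian width, nonsmooth convex, smoothing approximation.**

## I. Introduction

In distributed optimization, each agent of a network holds one term of an objective and possibly a constraint of its own. Communication is often the scarce resource. A basic measure of an algorithm is therefore the number of rounds it needs when a link carries only a few vectors per round.

For nonsmooth convex objectives, distributed projected subgradient algorithms converge at the rate $O(1/\sqrt k)$ [1], [2]. Zhao, Liao, and He [3] combined Nesterov's smoothing and acceleration [4] with a diminishing smoothing parameter, and reported the rate $O(\log(k)/k)$ for their algorithm DSAPA. Primal-dual algorithms attain $O(1/k)$ [5], [6], also on time-varying networks [7]. For general Lipschitz functions, this rate is optimal among algorithms that obey a span-type restriction [5], [8]. Arjevani and Shamir [8] asked for multiround lower bounds without such a restriction.

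Faster rates are known in other models. Building on Gaussian smoothing [9], the parallel algorithms of [10], [11] reach accuracy $\epsilon$ in $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds, but they process polynomially many separate gradients per round. Karmarkar, O'Carroll, and Sidford [12] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching the lower bound of [13]. Their algorithm uses the bilinear structure and handles vectors with one entry per data row. The level methods of [14], [15] gain speed from stable points of nested subsets of a small known set, such as the 1-norm ball.

These results raise the question of what determines the communication cost of a given nonsmooth problem, and when the rate $1/k$ can be beaten. There are two difficulties.

1) The favorable structure is private. No agent knows the subgradient set of the sum, and there is no bandwidth to describe it.

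2) The curvature of a smoothed function can point in new directions at every iterate, so past gradients need not yield a useful preconditioner.

We address both by making the smoothing parameter a matrix. Each step is paid for by removing smoothing in the direction of that step. This cancels the curvature term without estimating it. The contributions are as follows (see Table I).

1) A distributed matrix smoothing level algorithm (DMSLA) is proposed. For arbitrary Lipschitz convex functions, it reaches the value of the best $\sigma$-perturbed point in $\tilde O(D(R/\sigma)^{2/3})$ rounds (Theorem 1). The error depends only on the sensitivity of the sum to noise at one point. No similarity between agents is assumed.

2) This gives the rate $\tilde O(k^{-3/2})$ for subgradient sets of bounded Gaussian width, $\tilde O(k^{-2})$ when the domain also has bounded width, and $\tilde O(k^{-3})$ when the Hessian has bounded trace (Corollary 1).

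3) Arbitrary private closed convex constraints are satisfied exactly, provided that each contains three quarters of the mass of a common Gaussian distribution (Corollary 2).

4) In high dimension, the three exponents and the factor $D$ are optimal for their classes on every graph. The lower bound restricts only the number of bits in a message (Theorem 2 and Remark 3).

**TABLE I. Rounds needed for accuracy $\epsilon$** (network factors, scale parameters, and logarithms omitted)

| Algorithm | Convex problem class | Information per round | Rounds |
|---|---|---|---|
| Subgradient [1], [2] | Lipschitz | $O(1)$ vectors | $\epsilon^{-2}$ |
| DSAPA [3] | with a smoothing function | $O(1)$ vectors | $\epsilon^{-1}$ |
| Primal-dual [5], [6] | Lipschitz | $O(1)$ vectors | $\epsilon^{-1}$ |
| Parallel [10], [11] | Lipschitz | polynomially many vectors | $n^{1/3}\epsilon^{-2/3}$ |
| Matrix-vector [12] | matrix games | one number per row and column | $\epsilon^{-2/3}$ |
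| DMSLA | subgradients of bounded width | $O(1)$ vectors | $\epsilon^{-2/3}$ |
| DMSLA | subgradients and domain of bounded width | $O(1)$ vectors | $\epsilon^{-1/2}$ |
| DMSLA | Hessian of bounded trace | $O(1)$ vectors | $\epsilon^{-1/3}$ |

Several ingredients are borrowed. The averaging recursion is that of accelerated level methods [16], and it was coupled with stable centers in [14], [15]. Cuts through a centroid rest on an idea of Grünbaum [17], and volumes of inflated sets serve as potentials in [18]. Rank-one changes of metric go back to Shor [19]. Withdrawing noise to offset a second-order term has an analog in online learning [20]. The lower bound uses pointer chasing [21]. The new step is to use one matrix both as the smoothing covariance and as the inverse metric of a cutting-plane potential.

Section II collects preliminaries, and Section III states the problem. Section IV contains the algorithm and the two theorems. Section V gives examples, and Section VI concludes.

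*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_C^2=x^TCx$, and $\preceq$ is the semidefinite order. We write $t_+=\max\{t,0\}$ and $[M]=\{1,\ldots,M\}$. The vector $g$ is standard Gaussian in $\mathbb R^n$, and $f_\sigma(x)=\mathbb Ef(x+\sigma g)$. The symbol $\tilde O$ hides powers of logarithms of the problem parameters.

## II. Preliminary Results

### A. Gaussian Width

The Gaussian width of a bounded set $G\subset\mathbb R^n$ is $w(G)=\mathbb E\sup_{y\in G}y^Tg$. The convex hull of $p$ vectors of norm at most $r$ has width at most $r\sqrt{2\ln p}$. We use the following bound on the Wills functional.

*Lemma 1 ([22], [23]):* Every nonempty compact convex set $K\subset\mathbb R^n$ satisfies
$$(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(a,K)^2/2}\,da\le e^{w(K)}.$$

### B. Convex Analysis

Marginals of log-concave densities are log-concave. So are the tail functions of a log-concave density on $\mathbb R$ [24].

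*Lemma 2:* A real random variable $T$ with a log-concave density satisfies $\mathbb ET^2\le5(\mathbb E|T|)^2$.

*Proof:* Let $t_0$ be the median, and let $Y$ be $(T-t_0)_+$ or $(t_0-T)_+$. The function $G(s)=\mathbb P(Y>s)$ is log-concave on $[0,\infty)$ with $G(0)=1/2$, so $G(s+t)\le2G(s)G(t)$. Integration over $s,t\ge0$ gives $\mathbb EY^2\le4(\mathbb EY)^2$. Adding the two cases yields $\operatorname{Var}T\le4(\mathbb E|T-t_0|)^2\le4(\mathbb E|T|)^2$. It remains to add $(\mathbb ET)^2$. ■

### C. Matrix Smoothing Approximation

Fix $\sigma>0$ and $V\ge4$.

*Definition 1:* A function $\hat f(x,S)$, defined for $x\in\mathbb R^n$ and $0\prec S\preceq\sigma^2I$, is a *matrix smoothing function* of $f$ with *defect* $\eta\ge0$ if the following hold.

i) $\hat f(\cdot,S)$ is convex and differentiable.

ii) $f(x)\le\hat f(x,S)\le\hat f(x,\sigma^2I)$.

iii) Whenever $Vv^TS^{-1}v\le1/2$,
$$\hat f(x+v,\,S-Vvv^T)\le\hat f(x,S)+\nabla\hat f(x,S)^Tv+\eta.\tag{1}$$

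Matrix smoothing functions can be added, and their defects add. Inequality (1) has no quadratic term, yet every Lipschitz convex function satisfies it with an exponentially small defect.

*Lemma 3:* If $f$ is convex and $l$-Lipschitz on $\mathbb R^n$, then
$$\hat f(x,S)=\mathbb Ef(x+S^{1/2}g)\tag{2}$$
is a matrix smoothing function with defect $l\sigma e^{-V/8}$.

*Proof:* Property i) is clear, and ii) follows from Jensen's inequality.

For iii), put $S'=S-Vvv^T\succeq S/2$ and $\psi(t)=\hat f(x+tv,S')$. This function is smooth and convex, and $\int\psi''\le2l\|v\|\le2l\sigma$. Let $\xi\sim N(0,V)$ have density $p$ and distribution function $P$. Since $\hat f(x+tv,S)=\mathbb E\psi(t+\xi)$, we must bound
$$\mathcal D(\psi)=\psi(1)-\mathbb E[\psi(\xi)+\psi'(\xi)].$$
The linear functional $\mathcal D$ vanishes on affine functions. Up to an affine function,
$$\psi(t)=\int_{-\infty}^1(b-t)_+\psi''(b)\,db+\int_1^\infty(t-b)_+\psi''(b)\,db.$$
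For $b\ge1$, we have $\mathcal D((\cdot-b)_+)\le0$. For $b<1$,
$$\mathcal D((b-\cdot)_+)=P(b)-\mathbb E(b-\xi)_+=\int_{-\infty}^b(p-P).$$

The ratio $P/p$ is increasing, because $P$ is log-concave. The Mills ratio of the standard normal law at $s>0$ is at least $s/(1+s^2)$. Taking $s=\sqrt V/2$ gives $(P/p)(-V/2)\ge2V/(4+V)\ge1$. Hence $p\le P$ on $[-V/2,\infty)$, and the last integral is at most $P(-V/2)\le\frac12e^{-V/8}$. Therefore $\mathcal D(\psi)\le l\sigma e^{-V/8}$. ■

For sums of absolute values there is also a closed form. Let $\varphi(s,\mu)$ be the Huber function used in [3]. It equals $|s|$ for $|s|>\mu$ and $s^2/(2\mu)+\mu/2$ otherwise.

*Lemma 4:* Let $f(x)=\sum_j|a_j^Tx-b_j|$ with $a_j\ne0$, and put $\mu_j=\sigma\|a_j\|$. Then
$$\hat f(x,S)=\sum_j\Big[\varphi(a_j^Tx-b_j,\mu_j)+\frac{a_j^TSa_j}{2V\mu_j}\Big]$$
is a matrix smoothing function with defect $0$, and $\hat f\le f+\sigma\sum_j\|a_j\|$.

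*Proof:* We have $|s|\le\varphi(s,\mu)\le|s|+\mu/2$, which gives ii) and the last claim. The derivative of $\varphi(\cdot,\mu)$ is $1/\mu$-Lipschitz. Thus the $j$th Huber term at $x+v$ exceeds its linearization by at most $(a_j^Tv)^2/(2\mu_j)$. Replacing $S$ by $S-Vvv^T$ subtracts exactly this amount. ■

### D. Graph Theory and Communication Model

The network is an undirected graph on $m\ge2$ agents with diameter $D$. In a round, every agent may send one message to each neighbor. As in [8], computation between rounds is unrestricted. The graph is known, so the agents can fix a breadth-first spanning tree. By adding vectors toward the root and broadcasting the result, all agents learn a sum of local vectors in at most $2D$ rounds.

## III. Nonsmooth Convex Optimization Problem and Its Reformulation

### A. Problem Formulation

Agent $i$ privately holds two functions $f_i,h_i:\mathbb R^n\to\mathbb R$. The problem is
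$$\min_{x\in\Omega}\ F(x)=\sum_{i=1}^mf_i(x)\quad\text{s.t.}\quad H(x)=\sum_{i=1}^mh_i(x)\le0.\tag{3}$$
Private constraints $x\in\Omega_i$, as in [3], correspond to functions $h_i\ge0$ that vanish exactly on $\Omega_i$. Without such constraints, take $h_i=0$. When (3) is feasible, $x^*$ denotes a solution and $F^*=F(x^*)$.

*Assumption 1:* The set $\Omega$ is nonempty, compact, convex, known to all agents, and contained in $\{\|x\|\le R\}$.

*Assumption 2:* The functions $f_i,h_i$ are convex and $l_i$-Lipschitz on $\mathbb R^n$. A known number $L$ satisfies $\sum_il_i\le L$, $\sum_i|f_i(0)|\le LR$, and $\sum_i|h_i(0)|\le LR$.

*Assumption 3:* The graph is connected.

### B. Reformulation

Each agent selects matrix smoothing functions of $f_i$ and $h_i$. Let $\hat F$ and $\hat H$ be their sums. For a tolerance $\theta$, define
$$\ell^*=\min\{\hat F(u,\sigma^2I):\ u\in\Omega,\ \hat H(u,\sigma^2I)\le\theta\}.\tag{4}$$
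With the choice (2), the functions in (4) are $F_\sigma$ and $H_\sigma$. The following standard estimates connect (4) with (3).

*Lemma 5:* Let $f$ be convex and Lipschitz. If all its subgradients lie in $G$, then $f_\sigma\le f+\sigma w(G)$. If $f$ is $C^2$ with $\operatorname{tr}\nabla^2f\le\mathsf T$ everywhere, then $f_\sigma\le f+\mathsf T\sigma^2/2$.

*Proof:* For $y\in\partial f(x+\sigma g)$, we have $f(x+\sigma g)-f(x)\le\sigma y^Tg$. This gives the first claim. The second follows from the heat equation $\frac d{dt}f_{\sqrt t}(x)=\frac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt t\,g)$. ■

## IV. Main Results

### A. Distributed Matrix Smoothing Level Algorithm (DMSLA)

We first define the center that the algorithm uses. Let $K$ be nonempty, compact, and convex. Let $\lambda\ge0$ and $Q\in\mathbb R^{r\times n}$ satisfy $C=\lambda I+Q^TQ\succ0$. For $a\in\mathbb R^r$, put
$$\Phi(a)=\min_{z\in K}\Big\{\frac\lambda2\|z\|^2+\frac12\|a-Qz\|^2\Big\},\tag{5}$$
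and let $z(a)$ be the unique minimizer. Define
$$W(K,Q)=(2\pi)^{-r/2}\int e^{-\Phi(a)}da,\qquad\operatorname{ctr}(K,Q)=\frac{\int z(a)e^{-\Phi(a)}da}{\int e^{-\Phi(a)}da}\in K.\tag{6}$$
For $r=0$, each integral is an evaluation at the single point of $\mathbb R^0$.

The inputs are $\sigma\in(0,R]$, $\theta$, and numbers $0<\delta\le U$, where $U$ bounds $|\hat F(\cdot,\sigma^2I)|$ and $|\hat H(\cdot,\sigma^2I)|$ on $\Omega$. Set
$$\Lambda=\ln\frac{8U}\delta,\qquad V=8\Lambda,\qquad\frac1\tau=1+\min\Big\{\Big(\frac R\sigma\Big)^{2/3},\Big(\frac{w(\Omega)}\sigma\Big)^{1/2}\Big\},\tag{7}$$
and let $N=\lceil\Lambda/\tau\rceil$ and $c=32V\tau^2/\sigma^2$. If the first term attains the minimum in (7), let $\lambda=c$ and let $Q^0$ have no rows. Otherwise, let $\lambda=0$ and $Q^0=\sqrt c\,I$.

A *run at level* $\ell$ starts from $K=\Omega$, $Q=Q^0$, and a common point $x\in\Omega$. All agents keep identical copies of $(x,K,Q)$ and repeat four steps.

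*Step 1:* Compute
$$C=\lambda I+Q^TQ,\quad S=32V\tau^2C^{-1},\quad z=\operatorname{ctr}(K,Q),\quad y=(1-\tau)x+\tau z.\tag{8}$$

*Step 2:* Agent $i$ forms the tangent planes of $\hat f_i(\cdot,S)$ and $\hat h_i(\cdot,S)$ at $y$. Their sums $T_F,T_H$ are the tangent planes of $\hat F(\cdot,S)$ and $\hat H(\cdot,S)$. By one summation over the tree, all agents obtain affine functions $A_F,A_H$ such that
$$T_F-\delta/4\le A_F\le T_F,\qquad T_H-\delta/4\le A_H\le T_H\quad\text{on }\Omega.\tag{9}$$

*Step 3:* Replace $K$ by $K\cap\{A_F\le\ell,\ A_H\le\theta\}$. If this set is empty, the run fails. Otherwise, let $z^+$ be the projection of $z$ onto it in the norm $\|\cdot\|_C$, and put $d=z^+-z$.

*Step 4:* If $\|d\|_C>4$, leave $x$ and $Q$ unchanged (a *null step*). Otherwise, make a *serious step*:
$$x\leftarrow(1-\tau)x+\tau z^+,\qquad Q\leftarrow\begin{bmatrix}Q\\q^T\end{bmatrix},\qquad q=\frac{Cd}{\sqrt{32-\|d\|_C^2}}.\tag{10}$$

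The run succeeds and returns $x$ at its $N$th serious step. It fails if this has not happened within $43N+\lceil1920V/\tau\rceil$ iterations.

DMSLA first makes a run at level $U$. It then bisects $[-U,U]$ a total of $\lceil\log_2(8U/\delta)\rceil$ times, keeping the lower half after a success at the midpoint and the upper half after a failure. It outputs the point returned by the last successful run.

*Remark 1:* Only Step 2 communicates, and no matrix is transmitted. The analysis uses that step only through (9). An agent with just a value and subgradient oracle may therefore estimate its tangent planes by sampling (2), and the guarantees hold on the event that (9) always holds. The center (6) is an average under a log-concave density. We do not analyze the cost of computing it.

*Proposition 1:* The functional $W$ has the following properties.

(i) It is nondecreasing in $K$, and $W(K,Q)\ge e^{-\lambda\|u\|^2/2}$ for every $u\in K$.

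(ii) Appending a row $q^T$ with $q^TC^{-1}q\le1$ multiplies $W$ by a factor in $[1,\sqrt2]$.

(iii) If a nonempty compact convex set $K'\subset K$ is at $\|\cdot\|_C$-distance at least $4$ from $\operatorname{ctr}(K,Q)$, then $W(K',Q)\le e^{-1/120}W(K,Q)$.

*Proof:* See Appendix A. ■

*Proposition 2:* Let Assumptions 1 and 3 hold, let $\hat F$ and $\hat H$ have defect at most $\eta$, and let (4) be feasible. After $O(D\Lambda^2/\tau)$ rounds, DMSLA outputs $x\in\Omega$ with
$$F(x)\le\ell^*+\frac{3\delta}4+\frac\eta\tau,\qquad H(x)\le\theta+\frac{3\delta}4+\frac\eta\tau.$$

*Proof:* See Appendix B. ■

*Theorem 1:* Let Assumptions 1–3 hold, $0<\sigma\le R$, and $0<\delta\le LR$. Suppose that $H_\sigma(u)\le\theta$ for some $u\in\Omega$. With the smoothing (2), DMSLA gives all agents a common point $x\in\Omega$ such that
$$F(x)\le\min_{u\in\Omega,\ H_\sigma(u)\le\theta}\mathbb EF(u+\sigma g)+\delta,\qquad H(x)\le\theta+\delta.\tag{11}$$
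The algorithm is deterministic, and its number of rounds is
$$O\left(D\Big[1+\min\Big\{\Big(\frac R\sigma\Big)^{2/3},\Big(\frac{w(\Omega)}\sigma\Big)^{1/2}\Big\}\Big]\ln^2\frac{2nLR}\delta\right).\tag{12}$$
Each message consists of $2n+2$ integers of $O(\ln(mnLR/\delta))$ bits. The implied constants are absolute.

*Proof:* On $\Omega$, we have $|\hat f_i(x,S)|\le|f_i(0)|+l_i(R+\sigma\sqrt n)$, and likewise for $h_i$. Thus $U=3\sqrt nLR$ is admissible.

By Lemma 3 and (7), $\eta\le L\sigma e^{-\Lambda}=L\sigma\delta/(8U)$. Also, $\sigma/\tau\le\sigma+\sigma^{1/3}R^{2/3}\le2R$. Hence $\eta/\tau\le\delta/4$, and Proposition 2 gives (11) and (12).

To implement (9), each agent rounds its slope coordinates to the nearest multiples of $\delta/(8m\sqrt nR)$ and its intercepts to the nearest multiples of $\delta/(8m)$. The sum of the rounded planes differs from the exact sum by at most $\delta/8$ on $\Omega$. Subtracting $\delta/8$ gives (9). In these units, all partial sums are integers of magnitude $O(mU/\delta)$. ■

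*Corollary 1:* Let Assumptions 1–3 hold, let (3) be feasible, and let $0<\epsilon\le LR$.

(i) Suppose that the widths of the subgradient sets of the $f_i$ sum to at most $w$, and likewise for the $h_i$. Then a point $x\in\Omega$ with $F(x)\le F^*+\epsilon$ and $H(x)\le\epsilon$ is found in
$$\tilde O\Big(D\Big[1+\min\Big\{\Big(\frac{wR}\epsilon\Big)^{2/3},\Big(\frac{w\,w(\Omega)}\epsilon\Big)^{1/2}\Big\}\Big]\Big)$$
rounds. No constraint qualification is needed.

(ii) Suppose that all $h_i=0$ and that $F$ is $C^2$ with $\operatorname{tr}\nabla^2F\le\mathsf T$ on $\mathbb R^n$. Then $F(x)\le F^*+\epsilon$ is reached in $\tilde O(D[1+(\mathsf TR^2/\epsilon)^{1/3}])$ rounds.

*Proof:* Apply Theorem 1 and Lemma 5 with $u=x^*$ and $\delta=\theta=\epsilon/2$. Take $\sigma=\min\{R,\epsilon/(2w)\}$ in (i) and $\sigma=\min\{R,\sqrt{\epsilon/\mathsf T}\}$ in (ii). ■

*Remark 2:* Up to logarithms, the error $wR/k^{3/2}$ improves on $LR/k$ when $w<L\sqrt k$. A general Lipschitz function can have $w$ of order $L\sqrt n$, so Corollary 1 is consistent with the lower bounds in [5], [8].

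For private closed convex sets $\Omega_1,\ldots,\Omega_m$, say that $u$ has *Gaussian margin* $\rho>0$ if $\mathbb P(u+\rho g\in\Omega_i)\ge3/4$ for each $i$.

*Corollary 2:* Let Assumptions 1–3 hold, with Assumption 2 required only of the $f_i$. Suppose that $u\in\Omega$ has Gaussian margin $\rho$. Let $0<\delta\le LR$ and
$$0<\sigma\le\min\Big\{R,\ \frac{\rho}{6\sqrt{\ln(12mn)}}\Big\}.$$
Without knowing $u$, the agents find $x\in\Omega\cap\bigcap_i\Omega_i$ with $F(x)\le F_\sigma(u)+\delta$ in $\tilde O(D(R/\sigma)^{2/3})$ rounds.

*Proof:* Put $\theta=L\sigma/(16m)$ and
$$h_i(x)=\frac L{2m}\mathbb E\operatorname{dist}(x+\sigma g,\Omega_i).$$
Since $\mathbb P(g_1\le2/3)<3/4$, separation shows that $\Omega_i$ contains the ball of radius $2\rho/3$ around $u$. The gauge of $(\Omega_i-u)/\rho$ is therefore $3/2$-Lipschitz, and its median at $g$ is at most $1$. By Gaussian concentration about the median [25], it exceeds $1+t$ with probability at most $e^{-2t^2/9}$.

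Take $t=3\sqrt{\ln(12mn)}$, so that $\rho/(\sqrt2\sigma)\ge1+t$. The Cauchy–Schwarz inequality gives
$$\mathbb E\operatorname{dist}(u+\sqrt2\sigma g,\Omega_i)\le\sqrt{2n}\,\sigma e^{-t^2/9}\le\frac\sigma{8m}.$$
Hence $H_\sigma(u)\le\theta$. The Lipschitz constants of the $h_i$ sum to at most $L/2$, and $H(0)\le\theta+LR/2\le LR$. Thus Assumption 2 holds with $2L$ in place of $L$.

Apply Theorem 1 with accuracy $\min\{\delta,\theta\}$. It gives the bound on $F(x)$, and $H(x)\le2\theta$ implies $\mathbb E\operatorname{dist}(x+\sigma g,\Omega_i)\le\sigma/4$ for all $i$. If $x\notin\Omega_i$, a separating halfspace would make this expectation at least $\sigma/\sqrt{2\pi}>\sigma/4$. ■

### B. Lower Bound for Arbitrary Protocols

A *$b$-bit protocol* is any randomized algorithm in which each link carries, in each direction and round, one of at most $2^b$ symbols, where $b\ge1$ is an integer. Silence counts as a symbol.

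Consider the tree whose nodes of depth $t\le k$ are the words in $[M]^t$. A *pointer of level* $t$ selects a child of a node of depth $t-1$. All pointers are independent and uniform. Player 1 holds the levels $t\equiv k\pmod2$, and player 2 holds the others. Following the pointers from the root gives a leaf $\alpha=(\alpha_1,\ldots,\alpha_k)$.

*Proposition 3:* Suppose that the players deterministically exchange simultaneous messages for $k-1$ rounds, using at most $B$ bits in total. Let $\mathcal G_{k-1}$ consist of these messages and $\alpha_1,\ldots,\alpha_{k-1}$. Given $\mathcal G_{k-1}$, the two inputs are independent. The expected total variation distance between the law of $\alpha_k$ given $\mathcal G_{k-1}$ and the uniform law is at most $k\sqrt{B/M}$.

*Proof:* See Appendix C. ■

*Theorem 2:* Fix a connected graph with agents 1 and 2 at distance $D$. Let $k\ge1$, $w,R>0$, $M=2^{11}k^5m^2b$, and $n\ge6200k^3\ln M$. Let $\Omega=\{\|x\|\le R\}$ and $h_i=0$. For every $b$-bit protocol with fewer than $kD$ rounds, there are piecewise linear convex functions $f_i$, whose subgradient sets have total width at most $w$, such that the output $x\in\Omega$ of agent 2 satisfies
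$$\mathbb EF(x)-F^*\ge\frac{wR}{23\,k^{3/2}\sqrt{\ln M}}.\tag{13}$$
There is also a polytope $\Omega$ of positive width for which the same statement holds with right-hand side $w\,w(\Omega)/(32k^2\ln M)$.

*Proof:* We proceed in four steps.

*Step 1 (vectors).* Attach independent vectors $e^\pi\sim N(0,I/n)$ to the nonroot nodes. Write $\pi|t$ for the prefix of length $t$. For a leaf $\pi$, put
$$x^\pi=\frac1{\sqrt k}\sum_{t=1}^ke^{\pi|t},\qquad y^\pi=-\frac1{\sqrt k}\sum_{t=1}^k(-1)^{k-t}e^{\pi|t}.$$
If the longest common prefix of two leaves $\pi,\pi'$ has length $j$, then $\mathbb E(y^\pi)^Tx^{\pi'}=c_j$, where $c_j=-\frac1k\sum_{t\le j}(-1)^{k-t}$. Thus $c_j=c_k$ for $j\equiv k\pmod 2$, and $c_j=c_k+1/k$ otherwise.

We use the bound $\mathbb P(|\chi_n^2/n-1|>s)\le2e^{-ns^2/8}$ for $0<s<1$ [26]. Apply it with $s=1/(16k)$ to the at most $4M^{2k}$ isotropic Gaussian vectors $x^\pi$, $y^\pi$, and $y^\pi\pm x^{\pi'}$. The total failure probability is at most $8M^{2k}e^{-n/(2048k^2)}<1$. By polarization, we can fix the vectors so that, for all leaves,
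$$\|x^\pi\|,\|y^\pi\|\le2,\qquad|(y^\pi)^Tx^{\pi'}-c_j|\le\frac1{16k}.\tag{14}$$
For a node $\pi$ of depth $k-1$, let $\bar y^\pi$ be the average of $y$ over its $M$ children.

*Step 2 (functions).* Give the inputs of the two players to agents 1 and 2. Let $\mathcal P_1$ be the set of leaves whose paths obey player 1's pointers. Let $\mathcal P_2$ be the set of nodes of depth $k-1$ whose paths obey player 2's pointers. With $l=w/(4\sqrt{2k\ln M})$, define
$$f_1(x)=l\max_{\pi\in\mathcal P_1}(y^\pi)^Tx,\qquad f_2(x)=l\max_{\pi\in\mathcal P_2}(-\bar y^\pi)^Tx,$$
and let the other functions vanish. Each of the two subgradient sets has width at most $2l\sqrt{2k\ln M}=w/2$.

A path in $\mathcal P_1$ can first leave $\alpha$ only at a level of player 2. Its common prefix with $\alpha$ therefore has length $j\equiv k$, and (14) gives $f_1(x^\alpha)\le l(c_k+\frac1{16k})$. Similarly, every child of a node in $\mathcal P_2$, other than $\alpha$ itself, has $j\not\equiv k$. Hence $f_2(x^\alpha)\le-l(c_k+\frac1k-\frac1{kM}-\frac1{16k})$. Since $M\ge8$,
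$$F^*\le F(Rx^\alpha/2)\le-\frac{3lR}{8k}.\tag{15}$$

*Step 3 (simulation).* By averaging, we may fix the random seed of the protocol. Divide time into blocks of $D$ rounds. Information needs $D$ rounds to travel between agents 1 and 2, and all other inputs are fixed. The messages that either agent emits in block $t$ are therefore determined by its own input and the messages that the other emitted in earlier blocks.

For the same reason, the output of agent 2 is determined by its input and the first $k-1$ blocks of agent 1. This is a protocol as in Proposition 3 with $B=2m^2kb$, for which $k\sqrt{B/M}=1/(32k)$.

*Step 4 (value of the output).* Since $\alpha\in\mathcal P_1$ and $\alpha|(k-1)\in\mathcal P_2$,
$$F(x)\ge l\,(y^\alpha-\bar y^{\alpha|(k-1)})^Tx.$$
Given $\mathcal G_{k-1}$, the output $x$ is independent of $\alpha_k$. The right-hand side would have mean zero if $\alpha_k$ were uniform, and $|(y^\pi)^Tx|\le2R$ for all leaves. Proposition 3 thus gives $\mathbb EF(x)\ge-4lR/(32k)$.

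Together with (15), the expected error is at least $lR/(4k)$ for some choice of pointers. This implies (13). The same argument applies to $\Omega=\operatorname{conv}\{Rx^\pi/2\}$, whose width is at most $R\sqrt{2k\ln M}$. This gives the last claim. ■

*Remark 3:* Write the right-hand side of (13) as $w\Delta$, and take $\sigma=\Delta/2$. By Lemma 5, $\min_\Omega F_\sigma\le F^*+w\Delta/2$. Hence (11) with $\delta=w\Delta/4$ requires at least $kD$ rounds, which is $D(R/\sigma)^{2/3}$ up to a logarithmic factor.

Moreover, Gaussian integration by parts gives $\operatorname{tr}\nabla^2F_\sigma\le\mathsf T:=w/\sigma$. On the smoothed instances, the error is at least $w\Delta/2=\mathsf T\Delta^2/4$. The exponent in Corollary 1(ii) is therefore optimal as well.

## V. Examples

The examples below are analytical. No numerical experiments are reported.

*Example 1:* Let $F(x)=\frac1J\sum_{j=1}^J\phi_j(A_jx)$, with the terms divided arbitrarily among the agents. Suppose that each $A_j$ has at most $p$ rows, of norm at most one. Suppose also that each $\phi_j$ is convex and 1-Lipschitz in the maximum norm, normalized by $\phi_j(0)=0$. Up to scaling, this covers absolute deviations, quantile losses, binary and multiclass hinge losses, and worst-case residuals.

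Here $w\le\sqrt{2\ln(2p)}$. Corollary 1 gives $\tilde O(D(R/\epsilon)^{2/3})$ rounds on the Euclidean ball of radius $R$, independently of $J$. On the 1-norm ball, $w(\Omega)\le R\sqrt{2\ln(2n)}$, and the count drops to $\tilde O(D(R/\epsilon)^{1/2})$.

Theorem 1 can be stronger than this width bound. For absolute deviations with unit rows and residuals $r_j$ at $x^*$,
$$F_\sigma(x^*)-F^*=\frac{2\sigma}J\sum_j\mathbb E\big(g_1-|r_j|/\sigma\big)_+\le\frac\sigma J\sum_je^{-r_j^2/(2\sigma^2)}.$$
Only the nearly active terms contribute appreciably.

*Example 2:* In the sparse reconstruction setting of [3], the $J$ rows of a system $Ax=b$ are divided among the agents. Suppose that the rows have unit norm and that a solution with $\|x\|_1\le R$ exists. Let $\Omega$ be this 1-norm ball, and take $f_i=0$ and $h_i(x)=\|A_ix-b_i\|_1/J$.

A point of $\Omega$ with mean absolute residual at most $\epsilon$ is found in $\tilde O(D(R/\epsilon)^{1/2})$ rounds, without a restricted isometry assumption. By Lemma 4 and Proposition 2, the Huber smoothing used in [3] suffices for this bound.

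*Example 3:* Each agent holds at most $J$ unit vectors $a$. Suppose that a unit vector $u$ satisfies $a^Tu\ge\nu>0$ for all of them. Let $\Omega_i$ be the set on which $a^Tx\ge\nu/2$ for the vectors of agent $i$.

By a union bound, $u$ has Gaussian margin $\nu/(2\sqrt{2\ln(4J)})$. Corollary 2 gives a classifier that separates all the data in $\tilde O(D\nu^{-2/3})$ rounds. The exponent is that of [12], while the message length does not grow with the number of data points.

## VI. Conclusion

With a matrix smoothing parameter, a network can minimize any sum of Lipschitz convex functions down to the noise level $\sigma$ in $\tilde O(D(R/\sigma)^{2/3})$ rounds, exchanging only sums of tangent planes. For subgradient sets of bounded Gaussian width, this improves the rate $1/k$ to $\tilde O(k^{-3/2})$, which is optimal up to logarithms in high dimension.

The result concerns communication. An iteration of DMSLA is much more expensive locally than one of DSAPA, and its constants have not been optimized. The lower bound applies to the whole bounded-width class, and we do not claim it for each subclass in Section V. A cheaper center, a lower bound for dimensions between $k$ and $k^3$, and an extension to time-varying graphs remain open.

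## Appendix A: Proof of Proposition 1

*Proof:* (i) Enlarging $K$ decreases $\Phi$. For $u\in K$, integrate the inequality $\Phi(a)\le\frac\lambda2\|u\|^2+\frac12\|a-Qu\|^2$ in (6).

(ii) The objective in (5) is quadratic with Hessian $C$. By optimality of $z(a)$, its value at any $z\in K$ is at least
$$\Phi(a)+\tfrac12\|z-z(a)\|_C^2.\tag{16}$$
Let $\Phi^+(a,t)$ be the function (5) after the row $q^T$ is appended, and put $s=t-q^Tz(a)$. Choosing $z=z(a)$ gives $\Phi^+\le\Phi+s^2/2$.

For any $z\in K$, the number $e=q^T(z-z(a))$ satisfies $|e|\le\|z-z(a)\|_C$, and $e^2/2+(s-e)^2/2\ge s^2/4$. With (16), this yields
$$\Phi(a)+s^2/4\le\Phi^+(a,t)\le\Phi(a)+s^2/2.\tag{17}$$
Integration over $t$ shows that $W$ is multiplied by a factor $Z\in[1,\sqrt2]$.

(iii) Write $\bar z=\operatorname{ctr}(K,Q)$. Let $z'$ be its projection onto $K'$ in $\|\cdot\|_C$, and put $q=C(\bar z-z')/\|\bar z-z'\|_C$. Then $q^TC^{-1}q=1$, and $q^T(\bar z-z)\ge4$ for all $z\in K'$.

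Let $a$ have density proportional to $e^{-\Phi}$, and put $X=q^T(z(a)-\bar z)$. Then $\mathbb EX=0$. Every $z\in K'$ satisfies $\|z-z(a)\|_C\ge X+4$, so (16) gives
$$\frac{W(K',Q)}{W(K,Q)}\le\mathbb E\,e^{-(X+4)_+^2/2}.\tag{18}$$

We next compare $X$ with a log-concave variable. Form $\Phi^+$ with the set $K$ and this $q$. It is convex, as a partial minimum of a jointly convex function. Under the density proportional to $e^{-\Phi^+(a,t)}$, with expectation $\mathbb E^+$, the variable $T=t-q^T\bar z$ is therefore log-concave.

Put $\mu=\mathbb E|X|$. Since $s=T-X$, the two bounds in (17) give
$$\mathbb E^+T^2\ge\frac1Z\mathbb EX^2,\qquad\mathbb E^+|T|\le\frac{\sqrt2}Z\Big(\mu+\frac2{\sqrt\pi}\Big).$$
By Lemma 2 and $Z\ge1$, it follows that $\mathbb EX^2\le10(\mu+2/\sqrt\pi)^2$.

Both $X_+$ and $(-X)_+$ have mean $\mu/2$. If $\mu\le2$, Markov's inequality gives $\mathbb P(X<-2)\le1/2$. If $\mu>2$, then $\mathbb EX^2\le25\mu^2$, and the Cauchy–Schwarz inequality gives
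$$\mathbb P(X>0)\ge\frac{(\mathbb EX_+)^2}{\mathbb EX^2}\ge\frac1{100}.$$
In both cases, $\mathbb P(X\ge-2)\ge1/100$. The right-hand side of (18) is thus at most $1-(1-e^{-2})/100\le e^{-1/120}$. ■

## Appendix B: Proof of Proposition 2

*Proof: Step 1 (the covariance).* Initially $C=cI$ and $S=\sigma^2I$. The matrix $C$ only increases, so $0\prec S\preceq\sigma^2I$ throughout. In a serious step,
$$q^TC^{-1}q=\frac{\|d\|_C^2}{32-\|d\|_C^2}\le1,\qquad(C+qq^T)^{-1}=C^{-1}-\frac{dd^T}{32},$$
by the Sherman–Morrison formula. With $v=\tau d$, the new point and covariance satisfy
$$x^+=y+v,\qquad S^+=S-Vvv^T,\qquad Vv^TS^{-1}v=\frac{\|d\|_C^2}{32}\le\frac12.\tag{19}$$

*Step 2 (successful runs are accurate).* Let $\ell\in[-U,U]$. The point $x$ stays in $\Omega$ by convexity. By (1), (19), and (9), a serious step gives
$$\begin{aligned}\hat F(x^+,S^+)&\le T_F(x^+)+\eta\\&=(1-\tau)T_F(x)+\tau T_F(z^+)+\eta\\&\le(1-\tau)\hat F(x,S)+\tau(\ell+\delta/4)+\eta.\end{aligned}$$
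Null steps change neither $x$ nor $S$. Initially $\hat F(x,S)-\ell\le2U$, and $2U(1-\tau)^N\le2Ue^{-\Lambda}=\delta/4$. After $N$ serious steps, therefore,
$$F(x)\le\hat F(x,S)\le\ell+\delta/2+\eta/\tau.\tag{20}$$
Feasibility of (4) implies $\theta\ge-U$. The same argument then gives $H(x)\le\theta+\delta/2+\eta/\tau$.

*Step 3 (runs with $\ell\ge\ell^*$ succeed).* Let $u$ solve (4). In every iteration,
$$A_F(u)\le T_F(u)\le\hat F(u,S)\le\hat F(u,\sigma^2I)\le\ell,$$
and likewise $A_H(u)\le\theta$. Hence $u$ remains in $K$, and Proposition 1(i) gives $W(K,Q)\ge e^{-\lambda R^2/2}$.

Put $J_0=\ln W(\Omega,Q^0)+\lambda R^2/2$. In the first initialization, $W(\Omega,Q^0)\le1$ and $(R/\sigma)^2\le\tau^{-3}$, so
$$J_0\le16V\tau^2R^2/\sigma^2\le16V/\tau.$$
In the second, Lemma 1 and $w(\Omega)/\sigma\le\tau^{-2}$ give
$$J_0\le\sqrt c\,w(\Omega)\le\sqrt{32V}/\tau\le16V/\tau.$$

By Proposition 1, a serious step increases $\ln W$ by at most $\frac12\ln2$, and a null step decreases it by at least $1/120$. The number of null steps is thus at most
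$$120J_0+60N\ln2\le1920V/\tau+42N.$$
The $N$th serious step therefore occurs within the iteration limit.

*Step 4 (bisection).* Since $|\ell^*|\le U$, the first run succeeds. By Step 3, the lower endpoint of the interval never exceeds $\ell^*$. The upper endpoint is always the level of the last successful run. The final interval has length at most $\delta/4$, so that level is at most $\ell^*+\delta/4$. Step 2 now gives both error bounds.

There are $O(\Lambda)$ runs of $O(\Lambda/\tau)$ iterations, and each iteration takes at most $2D$ rounds. ■

## Appendix C: Proof of Proposition 3

*Proof:* Let $\mathcal G_t$ consist of the messages of the first $t$ rounds and $\alpha_1,\ldots,\alpha_t$. Each of these items is a function of one player's input and earlier items. The inputs are therefore independent given $\mathcal G_t$. They remain independent if one message of round $t+1$ is also given.

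Let $d_t$ be the expected total variation distance between the law of $\alpha_t$ given $\mathcal G_{t-1}$ and the uniform law. Then $d_1=0$.

Fix $t<k$. Call the holder of level $t$ the owner. Let $Y$ consist of $\mathcal G_{t-1}$ and the other player's message in round $t$. Let $Z_1,\ldots,Z_M$ be the other player's pointers at the children of $\alpha|(t-1)$, so that $\alpha_{t+1}=Z_{\alpha_t}$.

Given $\alpha|(t-1)$, these pointers are independent and uniform, and $Y$ contains at most $B$ further bits. By subadditivity of entropy, the expected relative entropies of the laws of the $Z_j$ given $Y$, with respect to the uniform law, sum to at most $B\ln2$. Let $e_j(Y)\in[0,1]$ be the corresponding total variation distances. The inequalities of Pinsker and Jensen give
$$\frac1M\sum_{j=1}^M\mathbb Ee_j(Y)\le\sqrt{B/M}.$$

By conditional independence, revealing $\alpha_t$ and the owner's message does not change the law of $(Z_1,\ldots,Z_M)$ given $Y$. Hence $d_{t+1}=\mathbb Ee_{\alpha_t}(Y)$. For the same reason, the law of $\alpha_t$ given $Y$ equals its law given $\mathcal G_{t-1}$. Replacing this law by the uniform law changes the expectation by at most $d_t$. Thus $d_{t+1}\le d_t+\sqrt{B/M}$, and the claim follows by induction. ■

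## References

[1] A. Nedić, A. Ozdaglar, and P. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[2] S. Liu, Z. Qiu, and L. Xie, "Convergence rate analysis of distributed optimization with projected subgradient algorithm," *Automatica*, vol. 83, pp. 162–169, 2017.

[3] Y. Zhao, X. Liao, and X. He, "Accelerated projection algorithm based on smoothing approximation for distributed nonsmooth optimization," *IEEE Trans. Control Netw. Syst.*, 2023, doi: 10.1109/TCNS.2023.3237496.

[4] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, pp. 127–152, 2005.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[6] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, vol. 180, 2020.

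[7] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[9] J. Duchi, P. Bartlett, and M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, no. 2, 2012.

[10] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[11] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian, "ReSQueing parallel and private stochastic convex optimization," in *Proc. FOCS*, 2023.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

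[13] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880, 2026.

[15] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[16] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Program.*, vol. 149, 2015.

[17] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[18] A. Liu, R. Paes Leme, and J. Schneider, "Optimal contextual pricing and extensions," in *Proc. SODA*, 2021.

[19] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[20] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

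[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.

[22] P. McMullen, "Inequalities between intrinsic volumes," *Monatsh. Math.*, vol. 111, 1991.

[23] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, no. 4, 1996.

[24] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[26] M. J. Wainwright, *High-Dimensional Statistics*. Cambridge Univ. Press, 2019.
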